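\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Minimax Lower Bound\\ for High-Dimensional Sparse Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse linear bandits can force a learner to pay for information by playing actions that it knows to be bad. Hao, Lattimore and Wang (2020) quantified this with a regret lower bound of order $\min(C_{\min}^{-1/3}s^{1/3}n^{2/3},\sqrt{dn})$. We give a one-page proof of their theorem on their own action set. The proof deletes one coordinate from a random sparse parameter and applies Pinsker's inequality once. With no extra work it gives the stronger bound $\frac19\min(C_{\min}^{-1/3}s^{2/3}n^{2/3},\sqrt{sdn})$ for every horizon $n$ and all $2\le s\le d$.
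\end{abstract}

\section{Introduction}

In a sparse linear bandit, the mean reward of an action is a linear function of $d$ features, of which at most $s$ matter. Over arbitrary action sets the minimax regret after $n$ rounds is of order $\sqrt{sdn}$, up to logarithms \citep{APS12,LS20}. This rate is of no use in the data-poor regime, where $d$ exceeds $n$.

\citet{HLW20} showed that a different rate appears when the actions support a well-conditioned exploration distribution, as measured by an eigenvalue $C_{\min}$. Their main theorem states that every policy has regret
\begin{equation}\label{eq:hlw}
R_\theta(n)\ \ge\ \frac{e^{-4}}{4}\min\Big(C_{\min}^{-1/3}(\cA)\,s^{1/3}n^{2/3},\ \sqrt{dn}\Big)
\end{equation}
for some action set $\cA$ with $C_{\min}(\cA)>0$ and some $s$-sparse parameter $\theta$. Their action set satisfies $C_{\min}(\cA)\ge\kappa^2$, where $\kappa\in(0,1]$ may be chosen freely.

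\paragraph{Contributions}
We give a simpler proof of \eqref{eq:hlw}, for the same action set and every $\kappa$. The original proof selects an alternative parameter adapted to the policy. It then relates the regret in both environments to a testing event, bounds a divergence by counting sparse sign vectors, and tunes the two data regimes separately. We need none of these steps. The regret is linear in the sum of the actions played, so we can examine one random signed coordinate of the parameter. When that coordinate is deleted, the actions are uncorrelated with its sign. Pinsker's inequality shows that restoring it creates little correlation.

Because only one coordinate changes, the argument also improves the dependence on $s$ in both terms of \eqref{eq:hlw}. Both improved rates were already known (Table~\ref{tab}), and our contribution is the proof.

\begin{table}[h]
\centering
\caption{Lower bounds for sparse linear bandits, with constants omitted.}\label{tab}
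\medskip
\small
\begin{tabular}{|l|c|l|}
\hline
\textbf{Source} & \textbf{Regret} & \textbf{Method}\\ \hline
\citet{LS20} & $\sqrt{sdn}$ & multi-task bandits\\ \hline
\citet{HLW20} & $\min(\kappa^{-2/3}s^{1/3}n^{2/3},\sqrt{dn})$ & policy-dependent alternative\\ \hline
\citet{JZJ22} & $\kappa^{-2/3}s^{2/3}n^{2/3}$ (data-poor) & algorithmic symmetrization\\ \hline
Theorem~\ref{thm} & $\min(\kappa^{-2/3}s^{2/3}n^{2/3},\sqrt{sdn})$ & deleting one coordinate\\ \hline
\end{tabular}
\end{table}

\paragraph{Related work}
The action set below, including the coordinate that penalizes informative actions, is due to \citet{HLW20}. The closest later result is Theorem~5 of \citet{JZJ22}, which raises $s^{1/3}$ to $s^{2/3}$ in the data-poor regime by symmetrizing the learner. Our proof leaves the learner unchanged and obtains all the symmetry it needs from a uniform prior. \citet{ZH25} develop a general lower-bound framework that also covers group-sparse and low-rank parameters, and they too report a sharpening of \eqref{eq:hlw}.

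The tools we use are classical. Comparing with an environment from which the good arm has been removed, by the inequalities of Pinsker and Jensen, is the method of \citet{ACFS02}. Working one coordinate at a time is Assouad's idea, and it underlies the $\sqrt{sdn}$ bound of \citet[Section~24.3]{LS20}. \citet{CW18} delete one element of a uniformly random subset in a lower bound for assortment selection. Bounding the number of informative plays by the regret is standard in partial monitoring \citep{BFPRS14}.

\section{Problem setting}

A learner is given a compact set $\cA\subseteq[-1,1]^d$ and a horizon $n$. In round $t$ its policy selects $A_t\in\cA$, possibly at random, on the basis of the past. It then observes
\begin{equation}\label{eq:model}
Y_t=\ip{A_t}{\theta}+\eta_t,
\end{equation}
where $\eta_t$ is a standard Gaussian independent of $A_t$ and the past. The unknown vector $\theta\in\mathbb R^d$ is $s$-sparse, meaning that it has at most $s$ nonzero entries. For a fixed policy, let $\PP_\theta$ be the law of the history $(A_1,Y_1,\dots,A_n,Y_n)$ and let $\E_\theta$ be the corresponding expectation. The regret is
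\[
R_\theta(n)=n\max_{x\in\cA}\ip{x}{\theta}-\E_\theta\ip{X}{\theta},
\qquad\text{where } X=\sum_{t=1}^n A_t .
\]

\paragraph{Notation}
We write $e_1,\dots,e_d$ for the standard basis, $\supp(x)$ for the set of nonzero coordinates of $x$, and $\sigma_{\min}$ for the smallest eigenvalue of a symmetric matrix.

\section{Minimax lower bound}

The following quantity measures how well an action set can be explored.

\begin{definition}[\citealp{HLW20}]
Let $C_{\min}(\cA)=\max_\mu\sigma_{\min}\big(\E_{A\sim\mu}[AA^\top]\big)$, where $\mu$ ranges over the probability measures on $\cA$.
\end{definition}

\begin{theorem}\label{thm}
Let $n\ge1$, $2\le s\le d$ and $0<\kappa\le1$. There is a finite set $\cA\subseteq[-1,1]^d$ with $C_{\min}(\cA)\ge\kappa^2$ such that, for every policy in the model \eqref{eq:model}, some $s$-sparse $\theta$ satisfies
\begin{equation}\label{eq:main}
R_\theta(n)\ \ge\ \rho:=\frac19\min\Big(\kappa^{-2/3}s^{2/3}n^{2/3},\ \sqrt{sdn}\Big).
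\end{equation}
\end{theorem}

Since $\kappa^{-2/3}\ge C_{\min}^{-1/3}(\cA)$ and $1/9>e^{-4}/4$, the theorem implies \eqref{eq:hlw}. The degenerate cases $s=1$ and $s>d$ of \eqref{eq:hlw} are covered in Remark~\ref{rem:edge}. The dimension-free term in \eqref{eq:main} is the smaller one exactly when $d\ge\kappa^{-4/3}(sn)^{1/3}$.

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix a policy, and put $k=s-1$ and $\varepsilon=2\rho/(kn)$.

\medskip\noindent\textbf{Step 1: the instances and their regret.}
Let $\cA=\cS_k\cup\cH$, where
\[
\cS_m=\big\{x\in\{-1,0,1\}^{d-1}\times\{0\}:\ \|x\|_1=m\big\},
\qquad
\cH=\{-\kappa,\kappa\}^{d-1}\times\{1\}.
\]
The uniform distribution on $\cH$ has second moment matrix $\operatorname{diag}(\kappa^2,\dots,\kappa^2,1)$, so $C_{\min}(\cA)\ge\kappa^2$.

For $z\in\cS_k\cup\cS_{k-1}$ consider the $s$-sparse parameter $\theta_z=\varepsilon z-e_d$, and write $\E_z$ and $R_z$ for its expectation and regret. Every action $x$ has $\ip{x}{z}\le\|z\|_1$ and $x_d\ge0$, with equality in both when $x\in\cS_k$ agrees with $z$ on $\supp(z)$. The best mean reward is therefore $\varepsilon\|z\|_1$. If $T$ is the number of rounds with $A_t\in\cH$, then
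\begin{equation}\label{eq:regret}
R_z=\varepsilon\big(n\|z\|_1-\E_z\ip{X}{z}\big)+\E_z[T],
\end{equation}
and both terms are nonnegative. We may assume that $\E_w[T]\le\rho$ for all $w\in\cS_{k-1}$, since otherwise some $R_w$ exceeds $\rho$ and we are done.

\medskip\noindent\textbf{Step 2: delete a random coordinate.}
Draw $v$ uniformly from $\cS_k$ and then $J$ uniformly from $\supp(v)$. Put $u=v_Je_J$ and $w=v-u\in\cS_{k-1}$. Let $\Av$ denote expectation over this draw. All pairs $(v,J)$ are equally likely. Hence, given $w$, the vector $u$ is uniform over the $2(d-k)$ vectors $\pm e_j$ with $j<d$ and $j\notin\supp(w)$. It follows that, for every $x\in\cA$,
\begin{equation}\label{eq:moments}
\Av[u\mid v]=\frac vk,\qquad
\Av[u\mid w]=0,\qquad
\Av\big[\ip{x}{u}^2\mid w\big]\le\frac{2k}{d}+\kappa^2\,\mathbf 1\{x\in\cH\}.
\end{equation}
Indeed, the last average equals $\kappa^2$ for $x\in\cH$, and it is at most $\min\{1,k/(d-k)\}\le 2k/d$ for $x\in\cS_k$.

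\medskip\noindent\textbf{Step 3: apply Pinsker's inequality.}
For each outcome of the draw we have $\theta_v-\theta_w=\varepsilon u$ and $|\ip{X}{u}|\le n$. Pinsker's inequality, in the form of Lemma~\ref{lem}, gives
\[
\E_v\ip{X}{u}\ \le\ \E_w\ip{X}{u}+n\varepsilon\Big(\E_w\sum_{t=1}^n\ip{A_t}{u}^2\Big)^{1/2}.
\]
Average over $u$ with $w$ held fixed, so that the law of the history on the right does not change. By \eqref{eq:moments}, the first term averages to zero, and the quantity under the root averages to at most $2kn/d+\kappa^2\E_w[T]$. Now use Jensen's inequality and $\E_w[T]\le\rho$, and average over $w$:
\begin{equation}\label{eq:corr}
\Av\big[\E_v\ip{X}{u}\big]\ \le\ n\varepsilon\Big(\frac{2kn}{d}+\kappa^2\rho\Big)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
Since $k\ge s/2$, the definitions of $\varepsilon$ and $\rho$ give
\[
\varepsilon^2\Big(\frac{2kn}{d}+\kappa^2\rho\Big)
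=\frac{8\rho^2}{kdn}+\frac{4\kappa^2\rho^3}{k^2n^2}
\le\frac{16}{9^2}+\frac{16}{9^3}<\frac14 .
\]
So the right side of \eqref{eq:corr} is at most $n/2$. By \eqref{eq:regret} and the identity $v=k\Av[u\mid v]$,
\[
\Av[R_v]\ \ge\ \varepsilon k\Big(n-\Av\big[\E_v\ip{X}{u}\big]\Big)\ \ge\ \frac{\varepsilon kn}{2}=\rho .
\]
Thus $R_v\ge\rho$ for some $v\in\cS_k$.
\end{proof}

\begin{remark}[Bounded parameters]
The bound does not come from inflating the rewards. The parameters in the proof satisfy $\|\theta\|_1\le1+2\rho/n$, and the proof remains valid when $\rho$ is replaced by any smaller positive number. Hence every policy has regret at least $\min(\rho,n/2)$ for some $s$-sparse $\theta$ with $\|\theta\|_1\le2$.
\end{remark}

\begin{remark}[Prescribing $C_{\min}$ exactly]
Multiply the last coordinate of every action by $\kappa$, and divide the last coordinate of every parameter by $\kappa$. No mean reward changes, so \eqref{eq:main} still holds. The uniform distribution on $\cH$ now has second moment matrix $\kappa^2I$, while $x_d^2\le\kappa^2$ for every action $x$. The rescaled set therefore has $C_{\min}=\kappa^2$.
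\end{remark}

\begin{remark}[Degenerate cases]\label{rem:edge}
The construction of \citet{HLW20} needs $2\le s\le d$, but the statement \eqref{eq:hlw} holds for every $s\ge1$. Take $\cA=\{\pm e_1,\dots,\pm e_d\}$, for which $C_{\min}(\cA)=1/d$. Let $\theta=\varepsilon u$, with $u$ uniform on $\cA$ and $\varepsilon=\frac12\sqrt{d/n}$. Then $\Av[u]=0$, and $\Av[\ip{x}{u}^2]=1/d$ for all $x\in\cA$. Comparing with the zero parameter as in Step~3 shows that the average regret is at least
\[
n\varepsilon\big(1-\varepsilon\sqrt{n/d}\big)=\tfrac14\sqrt{dn}.
\]
This example also shows that the substance of \eqref{eq:hlw} lies in allowing $C_{\min}$ to be large, which is why Theorem~\ref{thm} treats every $\kappa$.
\end{remark}

\section{Discussion}

Both regimes can be read from \eqref{eq:corr}. The term $2kn/d$ accounts for what the sparse actions reveal about one coordinate, and it yields the rate $\sqrt{sdn}$. The term $\kappa^2\rho$ accounts for what a regret budget of $\rho$ can buy from $\cH$, and it yields the rate $n^{2/3}$. The alternative parameter of \citet{HLW20} changes $k$ coordinates at once. This multiplies both terms by $k$, which explains the smaller powers of $s$ in \eqref{eq:hlw}.

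For bounded mean rewards and sufficiently long horizons, the two terms of \eqref{eq:main} match the upper bounds of \citet{JZJ22} and \citet{APS12} up to logarithmic factors. Our argument does not determine whether those factors are necessary.

\appendix
\section{Supporting lemma}

The only result we use without proof is Pinsker's inequality \citep[Lemma~2.5]{T09}. It states that probability measures $P$ and $Q$ on a common space satisfy $\int|dP-dQ|\le\sqrt{2\KL(Q,P)}$, where $\KL(Q,P)=\int\log(dQ/dP)\,dQ$. For Gaussian bandits it takes the following standard form.

\begin{lemma}\label{lem}
Fix a policy on a finite action set, and let $Z$ be a measurable function of the history with $|Z|\le n$. For all $\theta,\theta'\in\mathbb R^d$,
\[
\E_\theta[Z]\ \le\ \E_{\theta'}[Z]+n\Big(\E_{\theta'}\sum_{t=1}^n\ip{A_t}{\theta-\theta'}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\delta_t=\ip{A_t}{\theta-\theta'}$ and $\eta_t=Y_t-\ip{A_t}{\theta'}$. The policy contributes the same factors to both likelihoods, so
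\[
\log\frac{d\PP_{\theta'}}{d\PP_\theta}
=\sum_{t=1}^n\frac{(\eta_t-\delta_t)^2-\eta_t^2}{2}
=\sum_{t=1}^n\Big(\frac{\delta_t^2}{2}-\eta_t\delta_t\Big).
\]
Under $\PP_{\theta'}$ the variable $\eta_t$ is centred and independent of $\delta_t$. Hence $2\KL(\PP_{\theta'},\PP_\theta)=\E_{\theta'}\sum_t\delta_t^2$. Since $\E_\theta[Z]-\E_{\theta'}[Z]\le n\int|d\PP_\theta-d\PP_{\theta'}|$, Pinsker's inequality completes the proof.
\end{proof}

\end{document}
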